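# A short proof of the strong consistency of two tests for ineffective features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Györfi and Walk proposed a partitioning test and a nearest neighbor test for the hypothesis that deleting one feature leaves the Bayes error probability unchanged. Their main result is that both tests are strongly consistent. We give a short proof, for the same statistics and the same thresholds. One elementary lemma, based on the inequality $t\le e^{t-1}$, bounds the bias of both estimates and replaces all normal approximations.

AMS Classification: 62G10.

Key words and phrases: Bayes error probability, feature selection, margin condition, strongly consistent test

## 1 The testing problem

A feature is ineffective if the best classifier that ignores it errs no more often than the best classifier that uses it. Györfi and Walk [13] test this by estimating the difference of the two error probabilities and comparing the estimate with a threshold.

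The hard part of their proof is the bias of the estimate. For partitions they use an $L_1$ version of the Berry–Esseen theorem. For nearest neighbors they add two central limit theorems with remainder terms, one conditional on the neighbor radius and one for the radius itself. Below, both bias bounds follow from Lemma 1, which needs only one exponential moment.

Let $X$ take values in $\mathbb R^d$, $d\ge2$, with distribution $\mu$, and let $Y$ be a $\pm1$ valued label. Deleting the last component of $X$ gives $\hat X$. Throughout, a hat marks an object built from $\hat X$ instead of $X$. The data $\mathcal D_n$ are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, independent of $(X,Y)$. With
$$D(x)=\mathbb E\{Y\mid X=x\},$$
the Bayes error probability is $L^*=(1-\mathbb E|D(X)|)/2$. Hence
$$\Delta:=\mathbb E|D(X)|-\mathbb E|\hat D(\hat X)|=2(\hat L^*-L^*)\ge0,$$
and the null hypothesis is $\Delta=0$. Given an estimate $T_n$ of $\Delta$ and a sequence $c_n$, the test accepts the null hypothesis if and only if
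$$T_n\le a_n:=(\ln n)\left(n^{-1/2}+c_n\right).\tag{1}$$
It is *strongly consistent* if almost surely it errs for only finitely many $n$.

De Brabanter et al. [5] considered the corresponding regression problem. Györfi, Linder and Walk [11], [12] later studied lossless transformations and feature selection with other statistics. For the two tests treated here, we know of no proof other than that of [13].

The following conditions will be used.

- The *margin condition*: for some $0<\alpha\le1$, some $c\ge1$ and all $t>0$,
$$\mathbb P\{|D(X)|\le t\}\le ct^\alpha.\tag{2}$$
- The *Lipschitz condition*: $|D(x)-D(z)|\le C\|x-z\|$.
- The *strong density condition*, for cubic partitions of side $h_n$: every cell $A$ of positive measure has $\mu(A)\ge f_{\min}h_n^d$, where $f_{\min}>0$.
- The *modified Lipschitz condition*: $|D(x)-D(z)|\le C^*u(x,z)^{1/d}$, where $u(x,z)$ is the $\mu$-measure of the closed ball with center $x$ and radius $\|x-z\|$. For $\hat D$ we keep the exponent $1/d$, which is a weaker requirement than $1/(d-1)$.

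**Main Theorem** (Györfi and Walk [13]). *Consider the test (1), and assume $a_n\to0$.*

*(A) The partitioning test, given by (4) and (8), is strongly consistent if the margin and strong density conditions hold and $D,\hat D$ satisfy the Lipschitz condition.*

*(B) Let $X$ have a density. The nearest neighbor test, given by (9) and (14), is strongly consistent if the margin condition holds and $D,\hat D$ satisfy the modified Lipschitz condition.*

*The four conditions listed above are needed only under the null hypothesis.*

These are the hypotheses on which the proofs in [13] rely. Three of them are used there without being spelled out.

(a) $\mathbb P\{D(X)=0\}=0$. The margin condition is printed in [13] as $\mathbb E\{|D(X)|\mathbb I_{\{|D(X)|\le t\}}\}\le c^*t^{1+\alpha}$, but it is applied in the form (2), just before their equation (19). Under (a) the two forms are equivalent: summing over the ranges $2^{-j-1}t<|D(X)|\le2^{-j}t$ gives (2) with $c=2c^*/(1-2^{-\alpha})$, and the converse is immediate.

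(b) The lower bound on the density holds for the cell masses. This is used in the proof of their Theorem 1, and it is how Csáji et al. [4] define the strong density condition.

(c) The smoothness condition holds for $\hat D$ too. This is used in the proofs of both of their corollaries.

Remark 1 shows that (A) is false if any one of (a), (b), (c) is omitted.

For each statistic we verify three properties:

(i) $\mathbb ET_n\to\Delta$;

(ii) $\sum_n\mathbb P\{|T_n-\mathbb ET_n|>\ln n/\sqrt n\}<\infty$;

(iii) $\mathbb ET_n\le O(c_n)$ under the null hypothesis and the stated conditions.

They imply the Main Theorem. Indeed, by (ii) and the Borel–Cantelli lemma, almost surely $|T_n-\mathbb ET_n|\le\ln n/\sqrt n$ for all large $n$. If $\Delta=0$, then (iii) gives $T_n\le a_n$ eventually. If $\Delta>0$, then (i) gives $T_n\to\Delta$, so $T_n>a_n$ eventually.

For (ii) we use McDiarmid's inequality (see [2]). If a function $F$ of $n$ independent variables changes by at most $\delta/n$ when one variable is replaced, then for $t>0$ and either sign,
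$$\mathbb P\{\pm(F-\mathbb EF)>t\}\le e^{-2nt^2/\delta^2}.\tag{3}$$

The theorems and corollaries below carry the same numbers as their counterparts in [13].

## 2 The partitioning-based resubstitution statistic

Let $\mathcal P_n$ be a cubic partition of $\mathbb R^d$ of side $h=h_n$, and let $\hat{\mathcal P}_n$ be its projection to $\mathbb R^{d-1}$. Write
$$\nu_n(A)=\frac1n\sum_{i=1}^nY_i\mathbb I_{\{X_i\in A\}},\qquad \nu(A)=\mathbb E\nu_n(A)=\int_AD\,d\mu .$$
The statistic is
$$\bar T_n=L_n-\hat L_n,\qquad L_n=\sum_{A\in\mathcal P_n}|\nu_n(A)|.\tag{4}$$

Rates for the associated classification rule are due to Kohler and Krzyżak [14], and were refined in [4], again by normal approximation. For a fixed finite partition, exponential bounds on the resubstitution bias go back to Glick [9]. Integrating a pointwise exponential bound against the margin condition is the method of Audibert and Tsybakov [1] for the excess risk. Lemma 1 adapts that idea to the bias.

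Let $A(X)$ be the cell containing $X$, and put
$$Z=\frac{\nu_n(A(X))}{\mu(A(X))},\qquad M=\mathbb E\{Z\mid X\}=\frac{\nu(A(X))}{\mu(A(X))}.$$
Thus $M$ is the average of $D$ over $A(X)$, and
$$\mathbb E|Z|=\mathbb EL_n,\qquad \mathbb E|M|=\sum_A|\nu(A)|\le\mathbb E|D(X)|.\tag{5}$$

Properties (i) and (ii) are standard (cf. Section 23.2 in [7]), and we include the arguments. Suppose $h\to0$ and $nh^d\to\infty$. A fixed ball $S$ meets $N=O(h^{-d})$ cells. Since $\operatorname{Var}\nu_n(A)\le\mu(A)/n$, the Cauchy–Schwarz inequality gives
$$\mathbb E|Z-M|=\sum_A\mathbb E|\nu_n(A)-\nu(A)|\le\sqrt{N/n}+2\mu(S^c).\tag{6}$$
As $S$ is arbitrary, $\mathbb E|Z-M|\to0$. Also $\mathbb E|M-D(X)|\to0$. This is clear for bounded uniformly continuous $D$, and it extends by density because averaging over cells is a contraction of $L_1(\mu)$. Hence $\mathbb EL_n\to\mathbb E|D(X)|$. The same holds with hats, which proves (i).

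Replacing one observation changes each of $L_n$ and $\hat L_n$ by at most $2/n$. By (3),
$$\mathbb P\{|\bar T_n-\mathbb E\bar T_n|>\epsilon\}\le2e^{-n\epsilon^2/8},\tag{7}$$
which proves (ii). It remains to bound the bias.

**Theorem 1.** *Assume the margin, Lipschitz and strong density conditions. With $s=(f_{\min}nh^d)^{-1/2}$ and $b=C\sqrt d\,h$,*
$$\sum_{A\in\mathcal P_n}|\nu(A)|\le\mathbb EL_n\le\sum_{A\in\mathcal P_n}|\nu(A)|+2cs(s+b)^\alpha .$$

The proof rests on the following lemma.

**Lemma 1.** *Assume (2). Let $Z$ be an integrable random variable, $\mathcal F$ a $\sigma$-field and $M=\mathbb E\{Z\mid\mathcal F\}$. Suppose that, for both signs,*
$$\mathbb E\{e^{\pm(Z-M)/s}\mid\mathcal F\}\le e,\qquad\text{and that}\qquad|M-D(X)|\le B,$$
*where $s>0$ is a constant and $B$ is independent of $X$. Then*
$$\mathbb E|M|\le\mathbb E|Z|\le\mathbb E|M|+2cs(s+\mathbb EB)^\alpha .$$

*Proof.* The left inequality is Jensen's. From $\max(t,0)\le e^{t-1}$ we get, for either sign,
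$$|Z|=\pm Z+2\max(\mp Z,0)\le\pm Z+2s\,e^{\mp Z/s-1}.$$
Choose the sign of $M$ and condition on $\mathcal F$:
$$\mathbb E\{|Z|\mid\mathcal F\}\le|M|+2s\,e^{-|M|/s}.$$
Let $V$ be a standard exponential variable, independent of everything else. Then $sV+B$ is independent of $X$, so (2) and the concavity of $t^\alpha$ give
$$\mathbb Ee^{-|M|/s}=\mathbb P\{|M|\le sV\}\le\mathbb P\{|D(X)|\le sV+B\}\le c\,\mathbb E(sV+B)^\alpha\le c(s+\mathbb EB)^\alpha.\qquad\square$$

*Proof of Theorem 1.* The lower bound follows from (5) and Jensen's inequality. If $s>1$, the upper bound is trivial because $L_n\le1$. So let $s\le1$.

Fix a cell $A$ of positive measure and put $\lambda=\pm1/(sn\mu(A))$. Since $n\mu(A)\ge s^{-2}$, we have $|\lambda|\le1$ and $n\lambda^2\mu(A)\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ yields
$$\mathbb Ee^{\lambda n\nu_n(A)}\le\left(1+\lambda\nu(A)+\lambda^2\mu(A)\right)^n\le e^{\lambda n\nu(A)+1}.$$
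This says that $\mathbb E\{e^{\pm(Z-M)/s}\mid X\}\le e$. The Lipschitz condition gives $|M-D(X)|\le b$. Apply Lemma 1 with $\mathcal F=\sigma(X)$ and $B=b$, and use (5). $\square$

**Corollary 1.** *If, in addition, $\hat D$ satisfies the Lipschitz condition and $\Delta=0$, then*
$$\mathbb E\bar T_n\le2cs(s+b)^\alpha+8cb^{1+\alpha}.$$

*Proof.* Theorem 1 and (5) give $\mathbb EL_n\le\mathbb E|D(X)|+2cs(s+b)^\alpha$.

The cell average $\hat M$ is within $b$ of $\hat D(\hat X)$, so the two have the same sign when $|\hat D(\hat X)|>b$. As $\operatorname{sign}\hat M$ is constant on cells,
$$\mathbb E\hat L_n\ge\mathbb E|\hat M|=\mathbb E\{\hat D(\hat X)\operatorname{sign}\hat M\}\ge\mathbb E|\hat D(\hat X)|-2b\,\mathbb P\{|\hat D(\hat X)|\le b\}.$$
We always have $|\hat D(\hat X)|\le\mathbb E\{|D(X)|\mid\hat X\}$, and $\Delta=0$ forces equality almost surely. On the event $\{|\hat D(\hat X)|\le b\}$, Markov's inequality therefore gives $\mathbb P\{|D(X)|\le2b\mid\hat X\}\ge1/2$. Hence
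$$\mathbb P\{|\hat D(\hat X)|\le b\}\le2\,\mathbb P\{|D(X)|\le2b\}\le4cb^\alpha .$$
Subtract the bound on $\mathbb E\hat L_n$ from the bound on $\mathbb EL_n$. $\square$

We return to the test. The threshold of [13] is (1) with
$$c_n=h^{1+\alpha}+(nh^d)^{-1/2}\left((nh^d)^{-\alpha/2}+h^\alpha\right).\tag{8}$$
The assumption $a_n\to0$ implies $h\to0$ and $nh^d\to\infty$, so (i) and (ii) hold. Since $(s+b)^\alpha\le s^\alpha+b^\alpha$, Corollary 1 gives (iii). This proves (A).

**Remark 1** (not used in the proofs). None of (a), (b), (c) can be dropped from (A). Take $d=2$, $\alpha=1$ and dyadic partitions with $h\asymp n^{-1/4}$, so that $a_n\asymp\ln n/\sqrt n$.

In each example below, $\Delta=0$, $X$ is uniform on a bounded set, $D$ is Lipschitz, and the printed margin condition of [13] holds. Only the named one of (a), (b), (c) fails. Nevertheless $\mathbb E\bar T_n/a_n\to\infty$, so by (7) the test almost surely rejects for all large $n$.

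The first two examples have $D\ge0$ and $\hat X\in(0,1)$. As in (6), $\mathbb E\hat L_n-\mathbb EY\le(nh)^{-1/2}\asymp n^{-3/8}$. On the other hand,
$$\mathbb EL_n-\mathbb EY=\sum_A2\,\mathbb E\max(-\nu_n(A),0).$$
By the central limit theorem, cells with $n\mu(A)\to\infty$ and $\nu(A)=O(\sqrt{\mu(A)/n})$ each contribute at least a constant times $\sqrt{\mu(A)/n}$ to this sum.

(a) Let $X$ be uniform on $(0,1)^2$ and $D=0$. Then $\mathbb EL_n-\mathbb EY\gtrsim n^{-1/4}$.

(b) Let $X$ be uniform on the set of $(v,w)\in(0,1)^2$ for which the fractional part of $w/v^6$ is less than $v^3$, and let $D(v,w)=v^4$ on the square. The section at $v$ has length at most $2v^3$, so (2) holds. There are $\asymp n^{5/11}$ cells in the part of the square where $n^{-1/22}\le v\le2n^{-1/22}$. There $v^6=o(h)$, so $\mu(A)\asymp n^{-7/11}$ and $\nu(A)\asymp\sqrt{\mu(A)/n}\asymp n^{-9/11}$. Thus $\mathbb EL_n-\mathbb EY\gtrsim n^{-4/11}$, and $4/11<3/8$.

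(c) Let $U,W$ be independent and uniform on $(0,1)$, and put $Y=\operatorname{sign}(U-1/3)$ and $X=(U,W+2Y)$. Then $D(v,w)=\max(-1,\min(1,w))$ and $L_n=1$. The point $1/3$ divides its cell in the ratio $1:2$, so $\mathbb E\bar T_n\sim2h/3$.

## 3 The nearest-neighbor-based splitting data statistic

In this section $X$, and hence $\hat X$, has a density. Order the data by distance from $x$, breaking ties by index, and denote the $i$-th pair by $(X_{(i)}(x),Y_{(i)}(x))$. For $1\le k=k_n<n$ put
$$D_n(x)=\frac1k\sum_{i=1}^kY_{(i)}(x).$$
With further independent copies $X_1',\dots,X_n'$ of $X$, the statistic is
$$T_n'=L_n-\hat L_n,\qquad L_n=\frac1n\sum_{i=1}^n|D_n(X_i')|.\tag{9}$$

The rule $\operatorname{sign}D_n$ was analyzed under conditions of the modified Lipschitz type by Chaudhuri and Dasgupta [3] and by Döring et al. [8]. Conditioning on the neighbors' positions and confining the neighbors to a ball of mass about $2k/n$ are familiar devices (cf. [3]). Combining balls of fixed mass with a cone covering and McDiarmid's inequality is the method of Devroye et al. [6], which [13] also follows.

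Because $X$ has a density, the variables $u(x,X_1),\dots,u(x,X_n)$ are independent and uniform on $[0,1]$ for each $x$. We quote two textbook facts, both of which are also used in [13].

- Stone's theorem (Theorem 6.1 in [10]): if $k\to\infty$ and $k/n\to0$, then $\mathbb E(D_n(X)-D(X))^2\to0$.
- The cone lemma (Lemma 6.2 in [10]): if $\gamma_d$ is the least number of cones of angle $\pi/3$ with apex $0$ that cover $\mathbb R^d$, then for all $z$ and all $a>0$,
$$\mu\{x:u(x,z)\le a\}\le\gamma_da.\tag{10}$$

Since $\mathbb EL_n=\mathbb E|D_n(X)|$, Stone's theorem, applied with and without hats, gives (i). The next theorem will give (ii).

**Theorem 2.** *If $\epsilon\ge8e^{-k/4}$, then*
$$\mathbb P\{|L_n-\mathbb EL_n|>\epsilon\}\le4e^{-n\epsilon^2/(128\gamma_d^2)}.$$
*If $k\ge2\ln n$, this holds for every $\epsilon>0$.*

*Proof.* Call $X_i$ *close* to $x$ if $u(x,X_i)\le2k/n$. The close points come first in the ordering by distance. Let $K(x)$ be the smaller of $k$ and their number, and put
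$$F=\int|D_n|\,d\mu,\qquad F^\pm=\int\frac1k\left(\Big|\sum_{i=1}^{K(x)}Y_{(i)}(x)\Big|\pm\big(k-K(x)\big)\right)\mu(dx).$$
Then $F^-\le F\le F^+$.

If $2k\ge n$, then $K(x)=k$. Otherwise the number of close points is binomial with mean $2k$. By Chernoff's bound, a binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. In both cases
$$\mathbb E\{F^+-F^-\}\le2\int\mathbb P\{K(x)<k\}\,\mu(dx)\le2e^{-k/4}\le\epsilon/4.\tag{11}$$

Now replace one observation. At most one term leaves the sum in $F^\pm$ and at most one enters, so each integrand changes by at most $2/k$. It does not change at all unless the old or the new point is close to $x$. By (10), such $x$ have measure at most $4\gamma_dk/n$. Hence $F^\pm$ changes by at most $8\gamma_d/n$. By (11) and (3),
$$\begin{aligned}
\mathbb P\{|F-\mathbb EF|>3\epsilon/4\}&\le\mathbb P\{F^+-\mathbb EF^+>\epsilon/2\}+\mathbb P\{\mathbb EF^--F^->\epsilon/2\}\\
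&\le2e^{-n\epsilon^2/(128\gamma_d^2)}.
\end{aligned}$$
Given $\mathcal D_n$, the variable $L_n$ is an average of $n$ independent $[0,1]$ valued variables with mean $F$. So (3) also gives $\mathbb P\{|L_n-F|>\epsilon/4\}\le2e^{-n\epsilon^2/8}$, and the first claim follows.

If $k\ge2\ln n$ and $\epsilon<8e^{-k/4}$, then $n\epsilon^2<64$ and the asserted bound exceeds $1$. $\square$

**Remark 2.** In [13] this auxiliary inequality is stated with the factor $6$ and without any restriction on $k$ and $\epsilon$. The argument given there leaves a remainder whose mean is of order $k^{-1/2}$, whereas the remainder (11) is exponentially small. We make no claim when both $k<2\ln n$ and $\epsilon<8e^{-k/4}$. This case plays no role in the Main Theorem, because $a_n\to0$ forces $k/\ln n\to\infty$.

**Theorem 3.** *Assume the margin and modified Lipschitz conditions. With $s=k^{-1/2}$ and $b=C^*(k/n)^{1/d}$,*
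$$\int|\mathbb ED_n(x)|\,\mu(dx)\le\mathbb EL_n\le\int|\mathbb ED_n(x)|\,\mu(dx)+2cs(s+b)^\alpha+2b.$$

*Proof.* We apply Lemma 1 with $Z=D_n(X)$ and $\mathcal F=\sigma(X,X_1,\dots,X_n)$. Given $\mathcal F$, the $k$ labels in $Z$ are independent, and
$$M=\frac1k\sum_{i=1}^kD(X_{(i)}(X)).$$
Hoeffding's lemma (see [2]) states that $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2/2}$ whenever $|\xi|\le1$. Applied to each label with $\lambda=\pm k^{-1/2}$, it gives $\mathbb E\{e^{\pm(Z-M)/s}\mid\mathcal F\}\le e^{1/2}$.

By the modified Lipschitz condition,
$$|M-D(X)|\le B:=C^*u(X,X_{(k)}(X))^{1/d}.$$
Given $X=x$, the variable $u(x,X_{(k)}(x))$ is the $k$-th smallest of $n$ independent uniform variables. Its law does not depend on $x$, and its mean is $k/(n+1)$. So $B$ is independent of $X$, and $\mathbb EB\le b$ by concavity. Lemma 1 now gives
$$\mathbb EL_n\le\mathbb E|D(X)|+b+2cs(s+b)^\alpha.\tag{12}$$
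Moreover, $\mathbb ED_n(x)=\mathbb E\{M\mid X=x\}$ is within $b$ of $D(x)$. With Jensen's inequality this yields
$$\mathbb EL_n\ge\int|\mathbb ED_n(x)|\,\mu(dx)\ge\mathbb E|D(X)|-b.\tag{13}$$
Together, (12) and (13) prove the theorem. $\square$

**Corollary 2.** *If, in addition, $\hat D$ satisfies the modified Lipschitz condition and $\Delta=0$, then*
$$\mathbb ET_n'\le2cs(s+b)^\alpha+2b.$$

*Proof.* The derivation of (13) did not use the margin condition. It therefore applies to $(\hat X,Y)$ and gives $\mathbb E\hat L_n\ge\mathbb E|\hat D(\hat X)|-b$. Subtract this from (12). $\square$

For the nearest neighbor test, the threshold of [13] is (1) with
$$c_n=2(k/n)^{1/d}+k^{-1/2}\left(k^{-\alpha/2}+(k/n)^{\alpha/d}\right).\tag{14}$$
Since $c_n\ge(k/n)^{1/d}+1/k$, the assumption $a_n\to0$ implies $k/n\to0$ and $k/\ln n\to\infty$. Thus (i) holds. For all large $n$, Theorem 2 applies to $L_n$ and to $\hat L_n$ with $\epsilon=\ln n/(2\sqrt n)$, which gives (ii). Corollary 2 gives (iii). This proves (B) and completes the proof of the Main Theorem.
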